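\documentclass[journal,12pt,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\Lat}{\mathrm{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\gen}[1]{\langle #1\rangle}

\begin{document}

\title{A Short Proof of the Subgroup Approximation Theorem for Information Lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finitely many finite-valued random variables generate a lattice under joint and common information. Li and Chong, extending work of Chan and Yeung, showed that all the entropies on this lattice are approximated simultaneously by the log-indices, divided by $N$, on a lattice of subgroups of a symmetric group $S_N$. We give a short, self-contained proof. The subgroups are grown one point at a time along a single word. Each new letter multiplies the index by the reciprocal of a running frequency, so the normalized log-index is an average, and its limit is the entropy. No estimate of factorials or type classes is used, and the probabilities are never replaced by rational ones. We also deduce the equivalence between continuous laws for entropies and for log-indices, with the same normalization.
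\end{abstract}

\section{Introduction}

Entropy measures information, and the logarithm of an index measures how small a subgroup is. Chan and Yeung~\cite{CY} found that joint entropies and the log-indices of intersections of subgroups satisfy the same linear inequalities. Li and Chong~\cite{LC07,LC11} extended the connection to Shannon's information lattices~\cite{Sh}, in which joint and common information may be nested to any depth. Their main result, the subgroup approximation theorem~\cite[Theorem~3]{LC07}, says that the lattice generated by finitely many finite-valued random variables can be copied into a symmetric group so that all entropies are close to normalized log-indices. The purpose of this paper is to simplify its proof.

The idea can be seen in an example.

\subsection{Counting Rearrangements One Letter at a Time}

Consider the periodic word $abaabaaba\cdots$. Its first six prefixes have $1,2,3,4,10,15$ distinct rearrangements. These numbers are the partial products of
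\[
\frac11\cdot\frac21\cdot\frac32\cdot\frac43\cdot\frac52\cdot\frac64\cdots .
\]
The $t$th factor is the reciprocal of the frequency of the $t$th letter among the first $t$ letters. The factors therefore tend to $3/2$ at the $a$'s and to $3$ at the $b$'s. The average of their logarithms tends to
\[
\tfrac23\log\tfrac32+\tfrac13\log 3,
\]
which is the entropy of the distribution $(2/3,1/3)$. The number of rearrangements of a word is the index of its stabilizer, so we have approximated an entropy by normalized log-indices. We shall see that one word does this for every element of an information lattice at once.

\subsection{Earlier Work}

The proofs known to us follow the plan of Chan and Yeung. One replaces the distribution by a rational one, realizes it on $N$ equally likely points, writes each index as a multinomial coefficient, and estimates that coefficient. One then returns to the original distribution by continuity. Li and Chong carry this out with a dilation of the sample space, a further amplification, and Stirling's formula~\cite[Appendix~B]{LC07}. The two-sided bound on the size of a type class~\cite{CK} can take the place of Stirling's formula. See~\cite{MTH} for a sketch of the standard argument, and~\cite{LSV} for a recent account of entropy as the growth rate of orbits.

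We use the same kind of subgroup as~\cite{CY,LC07}, but we need neither the change of distribution nor the estimate. The elementary devices that we combine are all known. The representation of partitions by part-preserving permutation groups goes back to Birkhoff~\cite{Bi}. The factorization in Proposition~\ref{prop:step} underlies the Fisher--Yates shuffle~\cite[Sec.~3.4.2]{Kn}. Reading a multinomial coefficient as a product of successive frequencies is familiar from enumerative and adaptive coding~\cite{Co,CW}. Our word is built with the upper-quota rule of apportionment~\cite{BY}. The contribution here is the proof of the approximation theorem obtained by putting them together.

\subsection{Organization}

Section~\ref{sec:lat} fixes notation. Section~\ref{sec:iso} constructs the subgroups and states the isomorphism theorem. Section~\ref{sec:app} chooses the word and states the approximation theorem. Section~\ref{sec:law} treats continuous laws, and Section~\ref{sec:dis} compares the proof with the earlier one. The proofs of the isomorphism and approximation theorems are in the appendices.

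\section{Information Lattices}\label{sec:lat}

Logarithms are to base $2$, and $[k]=\{1,\dots,k\}$. As in~\cite{LC07}, all random variables take finitely many values.

\subsection{Joint and Common Information}

An \emph{information element} $m$ is the partition of the sample space into the level sets of a random variable. We write $x\sim_m y$ when $x$ and $y$ lie in the same part, and $[x]_m$ for the part containing $x$. Finer partitions are regarded as larger.

Two points are equivalent under the \emph{joint information} $m\vee m'$ when they are equivalent under both $m$ and $m'$. They are equivalent under the \emph{common information} $m\wedge m'$~\cite{Sh,GK} when they are connected by a finite chain of points in which each consecutive pair is equivalent under $m$ or under $m'$.

\begin{definition}
For $\bM=\{m_i:i\in[n]\}$, the \emph{information lattice} $\Lat_\bM$ is the closure of $\bM$ under $\vee$ and $\wedge$. Its \emph{entropy vector} is $h(\Lat_\bM)=(H(m):m\in\Lat_\bM)$.
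\end{definition}

\subsection{The Sample Space}

Every element of $\Lat_\bM$ is coarser than $m_1\vee\dots\vee m_n$. Collapsing each part of this finite partition to a point changes neither the lattice nor its entropies. We may therefore take the sample space to be $\Omega=[k]$. The probabilities $p(x)=\bP(\{x\})$ are arbitrary, and may be irrational or zero. (To work modulo null sets, delete the null points first.) Then
\begin{equation}\label{eq:H}
H(m)=\sum_{x:\,p(x)>0}p(x)\log\frac{1}{\bP([x]_m)}.
\end{equation}

\section{An Isomorphism between Information Lattices and Subgroup Lattices}\label{sec:iso}

\subsection{Subgroups Defined by a Word}

For a set $\bG=\{G_i:i\in[n]\}$ of subgroups of a group, the \emph{subgroup lattice} $\Lat_\bG$ is the closure of $\bG$ under the intersection $K\cap K'$ and the generated subgroup $\gen{K,K'}$. In the symmetric group $S_N$, we write $(s\;t)$ for the transposition of $s$ and $t$, and let $(t\;t)$ be the identity. Permutations are composed from right to left.

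Let $w_1w_2\cdots$ be an infinite word over $\Omega$ that starts by listing the sample space:
\begin{equation}\label{eq:start}
w_t=t\qquad(1\le t\le k).
\end{equation}
The remaining letters are arbitrary in this section.

\begin{definition}
For a partition $m$ of $\Omega$, put
\[
G_m^N=\{g\in S_N: w_{g(t)}\sim_m w_t\text{ for all }t\in[N]\},
\qquad
r_t(m)=|\{s\in[t]:w_s\sim_m w_t\}|.
\]
\end{definition}

One induction gives both the generators and the order of this group.

\begin{proposition}\label{prop:step}
The group $G_m^N$ is generated by the transpositions $(s\;t)$ with $s,t\in[N]$ and $w_s\sim_m w_t$. Its order is $r_1(m)\cdots r_N(m)$.
\end{proposition}

\begin{IEEEproof}
The case $N=1$ is trivial. For $N>1$, identify $G_m^{N-1}$ with the elements of $G_m^N$ that fix $N$. Each $g\in G_m^N$ has exactly one expression
\[
g=(s\;N)\,g',\qquad s\in[N],\quad w_s\sim_m w_N,\quad g'\in G_m^{N-1},
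\]
namely the one with $s=g(N)$. Every such product lies in $G_m^N$, and there are $r_N(m)$ choices of $s$. Both claims follow by induction.
\end{IEEEproof}

\subsection{Isomorphism Theorem}

\begin{theorem}\label{thm:iso}
For $N\ge k$, the map $m\mapsto G_m^N$ is injective on the partitions of $\Omega$, and
\[
G^N_{m\vee m'}=G^N_m\cap G^N_{m'},\qquad
G^N_{m\wedge m'}=\gen{G^N_m,G^N_{m'}}.
\]
Hence it restricts to an order-reversing isomorphism from $\Lat_\bM$ onto $\Lat_{\bG^N}$, where $\bG^N=\{G^N_{m_i}:i\in[n]\}$.
\end{theorem}

The case $N=k$ is the general isomorphism theorem of~\cite[Theorem~2]{LC07}. The only point to check is that $\gen{G^N_m,G^N_{m'}}$ contains enough transpositions. This is done in Appendix~\ref{app:iso}.

\section{The Approximation Theorem}\label{sec:app}

\subsection{A Word with the Given Frequencies}

We now choose the rest of the word. Let $c_t(x)$ be the number of occurrences of $x$ in $w_1\cdots w_t$. For $t>k$, let $w_t$ be any letter $x$ that is behind schedule, in the sense that
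\begin{equation}\label{eq:rule}
c_{t-1}(x)<t\,p(x).
\end{equation}
Such a letter exists, because the left sides sum to $t-1$ and the right sides sum to $t$.

\begin{proposition}\label{prop:word}
We have $p(w_t)>0$ for $t>k$, and $c_t(x)/t\to p(x)$ for every $x\in\Omega$.
\end{proposition}

\begin{IEEEproof}
The first claim is immediate from~\eqref{eq:rule}. The inequalities $c_t(x)-tp(x)\le1$ hold at $t=k$, and~\eqref{eq:rule} preserves them. These $k$ differences sum to zero, so each is also at least $1-k$.
\end{IEEEproof}

\subsection{Approximating Entropies by Log-Indices}

\begin{definition}
For a set $\bG$ of subgroups of $S_N$, the \emph{normalized log-index vector} of $\Lat_\bG$ is
\[
l(\Lat_\bG)=\Bigl(\frac1N\log\frac{|S_N|}{|K|}:K\in\Lat_\bG\Bigr).
\]
\end{definition}

Remark: The factor $1/N$ is the one used in the proof in~\cite[Appendix~B]{LC07}. The definition printed in Section~IV of that paper has $1/|G|$ instead, where $G$ is the ambient group. This must be read as $1/N$, since otherwise every coordinate would be less than $1$ and a two-bit source could not be approximated.

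\begin{theorem}[Li and Chong]\label{thm:app}
Let $\bM=\{m_i:i\in[n]\}$ be a set of finite-valued information elements, and let $\epsilon>0$. For every sufficiently large $N$, there are a set $\bG^N=\{G_i:i\in[n]\}$ of subgroups of $S_N$ and an order-reversing isomorphism $\Lat_\bM\to\Lat_{\bG^N}$ taking $m_i$ to $G_i$, such that
\[
\bigl\|h(\Lat_\bM)-l(\Lat_{\bG^N})\bigr\|<\epsilon .
\]
Here the coordinates are matched by the isomorphism, and $\|\cdot\|$ is any fixed norm.
\end{theorem}

The subgroups are those of Theorem~\ref{thm:iso}. Proposition~\ref{prop:step} gives the exact identity
\begin{equation}\label{eq:key}
\frac1N\log\frac{|S_N|}{|G_m^N|}=\frac1N\sum_{t=1}^N\log\frac{t}{r_t(m)} .
\end{equation}
The right side is~\eqref{eq:H} with probabilities replaced by running frequencies and the expectation replaced by an average along the word. Appendix~\ref{app:app} passes to the limit.

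\section{Continuous Laws for Information Elements and for Subgroups}\label{sec:law}

This section is an application, and is not needed for Theorem~\ref{thm:app}. A \emph{lattice-term} $E$ is an expression built from $n$ variables with $\vee$ and $\wedge$. Write $E(\bM)$ for its value on $n$ information elements. Write $E(\bG)$ for its value on $n$ subgroups, where, in keeping with the order reversal in Theorem~\ref{thm:iso}, $\vee$ is read as intersection and $\wedge$ as generation.

The equivalence of (a) and (b) below is~\cite[Theorem~5]{LC07} with the normalization $1/N$. To account for that factor, we use the mixing device by which Zhang and Yeung~\cite{ZY} showed that the closed entropy region is a convex cone.

\begin{theorem}\label{thm:law}
Let $E_1,\dots,E_d$ be lattice-terms in $n$ variables, and let $f:\mathbb R^d\to\mathbb R$ be continuous. The following are equivalent.
\begin{itemize}
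\item[(a)] $f$ is nonnegative at $\bigl(H(E_j(\bM))\bigr)_{j\in[d]}$ for any $n$ finite-valued information elements $\bM$ on any probability space.
\item[(b)] $f$ is nonnegative at $\bigl(\frac1N\log\frac{|S_N|}{|E_j(\bG)|}\bigr)_{j\in[d]}$ for any $N$ and any $n$ subgroups $\bG$ of $S_N$.
\item[(c)] $f$ is nonnegative at $\bigl(\lambda\log\frac{|G|}{|E_j(\bG)|}\bigr)_{j\in[d]}$ for any $\lambda>0$ and any $n$ subgroups $\bG$ of any finite group $G$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
Statement (b) is a special case of (c), and (b) implies (a) by Theorem~\ref{thm:app} and the continuity of $f$.

Assume (a), and fix $G$, $\bG$ and $\lambda$. For an integer $q>\lambda$, take as sample space the direct power $G^q$ together with one extra point $*$. Spread mass $\lambda/q$ uniformly over $G^q$, and give the rest to $*$. For a subgroup $K$ of $G$, let $\mu(K)$ be the partition into $\{*\}$ and the right cosets of $K^q$. Thus $x,y\in G^q$ are equivalent exactly when $xy^{-1}\in K^q$, and so
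\[
\mu(K)\vee\mu(K')=\mu(K\cap K').
\]
A chain in $G^q$ for $\mu(K)\wedge\mu(K')$ is a succession of left multiplications by elements of $K^q$ or $(K')^q$. These two groups generate $\gen{K,K'}^q$, as one sees coordinate by coordinate. Hence
\[
\mu(K)\wedge\mu(K')=\mu(\gen{K,K'}).
\]
Taking $m_i=\mu(G_i)$, we obtain $E_j(\bM)=\mu(E_j(\bG))$. Therefore
\[
H(E_j(\bM))=h_2(\lambda/q)+\frac{\lambda}{q}\log\frac{|G|^q}{|E_j(\bG)|^q}
=h_2(\lambda/q)+\lambda\log\frac{|G|}{|E_j(\bG)|},
\]
where $h_2$ is the binary entropy function. Applying (a) and letting $q\to\infty$ gives (c).
\end{IEEEproof}

\section{Discussion}\label{sec:dis}

The earlier proof of Theorem~\ref{thm:app} makes two approximations, one of the distribution and one of the factorials. The entropy then appears after terms of order $N\log N$ have cancelled. Here the distribution is never changed, and the cancellation takes place exactly, factor by factor, in~\eqref{eq:key}. One limit remains. It uses only the continuity of the logarithm and the fact that the averages of a sequence tending to zero also tend to zero.

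The construction also disposes of a point that needs care when probabilities are rounded. Common information can change if a sample point is lost. For example, the meet of $12|3$ and $1|23$ is trivial, but it becomes $1|3$ when the point $2$ is deleted. The prefix~\eqref{eq:start} keeps every point present, whatever its probability, so the lattice is represented exactly for every $N\ge k$.

The proof does not make the groups smaller: as in the earlier construction, $N$ may have to be large.

\appendices

\section{Proof of Theorem~\ref{thm:iso}}\label{app:iso}

\begin{IEEEproof}
By~\eqref{eq:start}, points $x,y\in\Omega$ satisfy $x\sim_m y$ exactly when $(x\;y)\in G_m^N$. So the map is injective. The formula for $G^N_{m\vee m'}$ is the definition of $m\vee m'$.

Put $K=\gen{G^N_m,G^N_{m'}}$. Since $m\wedge m'$ is coarser than both $m$ and $m'$, we have $K\subseteq G^N_{m\wedge m'}$. For the reverse inclusion, write $s\approx t$ when $(s\;t)\in K$. This is an equivalence relation on $[N]$, because
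\[
(s\;u)=(s\;t)(t\;u)(s\;t)\qquad\text{for distinct }s,t,u.
\]
It holds whenever $w_s\sim_m w_t$ or $w_s\sim_{m'}w_t$. Every point of $\Omega$ occurs in $w_1\cdots w_N$, so every chain of points can be followed by a chain of positions. Hence $s\approx t$ whenever $w_s\sim_{m\wedge m'}w_t$. By Proposition~\ref{prop:step}, these transpositions generate $G^N_{m\wedge m'}$, so $K=G^N_{m\wedge m'}$.

The two formulas show that the closure of $\bM$ is mapped onto the closure of $\bG^N$, with the two lattice operations exchanged.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:app}}\label{app:app}

\begin{IEEEproof}
Use the word given by~\eqref{eq:start} and~\eqref{eq:rule}, and the isomorphism of Theorem~\ref{thm:iso}. Since $\Lat_\bM$ is finite, it suffices to show that~\eqref{eq:key} tends to $H(m)$ for each fixed $m$.

By Proposition~\ref{prop:word}, for each of the finitely many $x$ with $p(x)>0$, the fraction of the letters $w_1,\dots,w_t$ that lie in $[x]_m$ tends to $\bP([x]_m)>0$. For $t>k$, the letter $w_t$ is such an $x$, and its fraction is $r_t(m)/t$. Hence
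\[
\log\frac{t}{r_t(m)}-\log\frac{1}{\bP([w_t]_m)}\longrightarrow0\qquad(t\to\infty).
\]
The averages of these differences also tend to zero, and the first $k$ terms of~\eqref{eq:key} contribute $O(1/N)$. Grouping the other terms by the letter $w_t$ gives
\[
\frac1N\log\frac{|S_N|}{|G_m^N|}
=\sum_{x:\,p(x)>0}\frac{c_N(x)-1}{N}\,\log\frac{1}{\bP([x]_m)}+o(1).
\]
By Proposition~\ref{prop:word} and~\eqref{eq:H}, this tends to $H(m)$.
\end{IEEEproof}

\end{document}
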